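# Trees and Tori: The Limit of a Diffusion with a Large Typical Divergence Free Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add a divergence free drift $cb$ to a reversible diffusion on a closed manifold of dimension $d\ge2$, start from an absolutely continuous law, and let $c\to\infty$. We classify the limit for all $b$ outside countably many Lipschitz hypersurfaces in the space of $C^r$ divergence free fields, $1\le r\le\infty$. There are only two possibilities. Either the limit is a diffusion on a compact real tree, possibly a point, or the flow is ergodic and the limit in a rotating frame is a Brownian motion on a flat torus. In the first case, almost every point along the tree is an ergodic invariant hypersurface, and these hypersurfaces give the limit of the spectral gap up to a factor $8$.

## 1. Introduction

Let $M$ be a closed connected Riemannian manifold of dimension $d\ge2$, for example the torus $\mathbf T^d$. Let $U$ be smooth, with $d\pi=e^{-2U}dx$ a probability measure. Consider

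$$dX^{(c)}(t)=(-\nabla U+cb)(X^{(c)}(t))\,dt+dB(t). \tag{1.1}$$

The field $b$ is $C^1$ and *divergence free*, which will always mean

$$\operatorname{div}_\pi b:=e^{2U}\operatorname{div}(e^{-2U}b)=0 .$$

Then $\pi$ is invariant for every $c$. In MCMC such a drift is added to reach $\pi$ sooner.

Denote by $L^{(c)}$ the generator, by $T^{(c)}_t$ the semigroup and by $\rho(c)$ the spectral gap. Denote by $\phi_t$ the flow of $b$. Unmarked norms and inner products are those of $L^2(\pi)$. Put

$$\mathcal E(\psi)=\tfrac12\|\nabla\psi\|^2,\qquad H^1_\mu=\{\psi\in H^1(M;\mathbf C);\ b\nabla\psi=i\mu\psi\}.$$

Let $\mathcal F$ be the space of real functions in $H^1_0$, the *first integrals*. Franke, Hwang, Pai and Sheu [1, 2] proved that

$$\lim_{c\to\infty}\rho(c)=\rho_\infty:=\inf\{\mathcal E(\psi);\ \psi\in H^1_\mu\text{ for some }\mu,\ \pi(\psi)=0,\ \|\psi\|=1\}. \tag{1.2}$$

Sheu [1] asks for a description of the limiting process, which he expects to live on the set of integral curves of $b$. For $d\ge3$ this set can mix chaotic regions, Cantor families of tori and periodic orbits, and there is no classification of it. We show that the limiting process can still be classified, for all $b$ outside a small set.

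**The small set.** Let $\mathcal X$ be a separable Fréchet space of $C^1$ divergence free fields on which $\|\cdot\|_\infty$ is continuous. Assume that every smooth divergence free field is a uniform limit of elements of $\mathcal X$. One may take all $C^r$ divergence free fields, $r=1,2,\dots,\infty$, or a dense Hilbert space of analytic ones.

Call a closed set $\Gamma\subset\mathcal X$ *thin* if there are a continuous linear functional $\Lambda$ and $v\in\mathcal X$ with $\Lambda(v)=\|v\|_\infty=1$ and

$$|\Lambda(b-b')|\le\tfrac12\|b-b'\|_\infty,\qquad b,b'\in\Gamma .$$

Such a set lies in a Lipschitz graph over $\ker\Lambda$. It meets each line whose direction is close to $v$ at most once. So it is nowhere dense. It is also null for every Gaussian measure with full support, since we may take the direction in the Cameron–Martin space.

**Trees.** A *weighted tree* consists of

- a compact real tree $\mathcal T$ with a root $o$, whose length measure $\lambda$ on $\bigcup_z[o,z)$ is finite;
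- a probability measure $m$ with full support;
- a positive function $a\in L^1(\lambda)$.

Let $\mathcal D$ be the set of functions

$$u(z)=u(o)+\int_{[o,z]}u'\,d\lambda\qquad\text{with}\qquad \mathcal E_{\mathcal T}(u):=\frac12\int|u'|^2a\,d\lambda<\infty .$$

For the trees constructed below, the first integral converges absolutely for $m$-a.e. $z$, and $(\mathcal E_{\mathcal T},\mathcal D)$ is a strongly local regular Dirichlet form on $L^2(m)$. Denote its diffusion by $Y$ and its semigroup by $P_t$. Put $\mathcal T_z=\{\zeta;\ z\in[o,\zeta]\}$.

In the following, $X^{(c)}(0)$ has a fixed absolutely continuous law. Convergence in law means weak convergence of continuous modifications in the space of continuous paths. We write $\beta_1$ for the first Betti number of $M$.

**Theorem 1.1.** *There is a set $\mathcal N\subset\mathcal X$, contained in a countable union of thin sets, such that each $b\in\mathcal X\setminus\mathcal N$ satisfies exactly one of the following.*

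**(A)** *$H^1_\mu=\{0\}$ for all $\mu\ne0$. There are a weighted tree, possibly a point, and a flow invariant Borel map $p:M\to\mathcal T$ with $p_*\pi=m$, such that*

$$\mathcal F=\{u\circ p;\ u\in\mathcal D\},\qquad \mathcal E(u\circ p)=\mathcal E_{\mathcal T}(u).$$

*The process $p(X^{(c)})$ converges in law to $Y$.*

**(B)** *The flow is ergodic. There are $1\le k\le\beta_1$, a rationally independent $\omega\in\mathbf R^k$ and an $H^1$ map $\theta:M\to\mathbf T^k$ with $b\nabla\theta=\omega$. The $H^1$ eigenfunctions of $b\nabla$ are the multiples of $e^{2\pi i n\cdot\theta}$, $n\in\mathbf Z^k$. The process $\theta(X^{(c)}(t))-c\omega t$ converges in law to Brownian motion on $\mathbf T^k$ with the positive definite covariance*

$$G_{ij}=\int\nabla\theta_i\cdot\nabla\theta_j\,d\pi .$$

So the points of the state space are typically not integral curves. The next theorem says what they are. Denote $dA=e^{-2U}d\mathcal H^{d-1}$.

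**Theorem 1.2.** *Let $b\notin\mathcal N$ be in case (A), and put $h=\operatorname{dist}(o,p)$. The tree can be chosen so that the following holds for $\lambda$-a.e. $z$. The set $p^{-1}(\mathcal T_z)$ has finite perimeter and measure $s(z)\in(0,\frac12]$. Its essential boundary $\Sigma_z$ is an invariant rectifiable hypersurface. The measure $|\nabla h|^{-1}dA$ on $\Sigma_z$ is finite, invariant and ergodic, and*

$$a(z)=\int_{\Sigma_z}|\nabla h|\,dA. \tag{1.3}$$

**Theorem 1.3.** *Let $b\notin\mathcal N$. In case (A), take the tree of Theorem 1.2 and define $T^*_tf=(P_t\bar f)\circ p$, where $\bar f\circ p=E[f\,|\,p]$. Then $T_t^{(c)}\to T_t^*$ in operator norm for every $t>0$, and*

$$\frac1{8\kappa}\le\lim_{c\to\infty}\rho(c)\le\frac1\kappa,\qquad \kappa=\operatorname*{ess\,sup}_z\frac1{s(z)}\int_{\mathcal T_z}\frac{s^2}{a}\,d\lambda . \tag{1.4}$$

*Here $\kappa=0$ if the tree is a point. In case (B), $\lim\rho(c)=2\pi^2\min_{n\ne0}n\cdot Gn$.*

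**Theorem 1.4.** *Let $\beta_1\ne1$, as for $\mathbf T^d$, and let $\mathcal X$ consist of all smooth divergence free fields. Then case (A) holds for a residual set of $b$.*

Thus a generic smooth drift on the torus keeps $\rho(c)$ bounded only if it has a continuum of nested invariant hypersurfaces, each separating the torus. Nontrivial trees occur for open sets of drifts, apart from $\mathcal N$ (Section 5).

The following earlier results are the closest to ours.

**Averaging.** Freidlin and Wentzell [3] obtained diffusions on graphs for Hamiltonian flows in the plane, and (1.3) is their coefficient. Dolgopyat and Koralov [4] treated surfaces. In higher dimension, Freidlin and Weber [5] assume a smooth first integral and an ergodicity condition on its level sets. Barret and von Renesse [6] also start from given first integrals. But a generic smooth exact field in dimension three has no nonconstant smooth first integral [7]. For general $b$, Franke and Sheu [8] study the limiting resolvent and an abstract quotient state space. We do not use their construction. The new point here is that the one-dimensional state space, the absence of cycles and the ergodicity on level sets are conclusions rather than assumptions.

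**Relaxation enhancement.** Constantin, Kiselev, Ryzhik and Zlatoš [9] showed that $\|T_t^{(c)}-\pi\|\to0$ exactly when $b\nabla$ has no nonconstant $H^1$ eigenfunction. Sznitman and Widmayer [10] showed that for time averages only $\mu=0$ matters. In case (A) the two criteria agree: both say that the tree is a point.

The proof has three parts. Section 2 derives a constraint on eigenfunctions by perturbing $b$. Section 3 turns this constraint into a tree. Section 4 passes to the limit, by the methods of [2] and [9].

## 2. Perturbation

A formal calculation shows the idea. Suppose that $f\in\mathcal F$ is the limit of first integrals $f_\epsilon$ of $b+\epsilon v$. Let $w$ be any bounded measurable function invariant under $\phi_t$. Then

$$0=\int w\,(b+\epsilon v)\nabla f_\epsilon\,d\pi=\epsilon\int w\,v\nabla f_\epsilon\,d\pi .$$

So $w\nabla f$ is orthogonal to $v$. This is the first step of Poincaré's argument for nonintegrability, with a measurable $w$. The approximation by $f_\epsilon$ will be replaced by the separability of $H^1$.

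**Definition.** The field $b$ is *regular* if

$$\langle v\nabla\psi,\chi\rangle=0\quad\text{for all smooth divergence free }v \tag{2.1}$$

whenever $\psi\in H^1$ and $\chi\in L^2$ are orthogonal eigenfunctions of the flow with the same eigenvalue.

We take $\mathcal N$ to be the set of fields in $\mathcal X$ that are not regular.

**Proposition 2.1.** *$\mathcal N$ is contained in a countable union of thin sets.*

*Proof.* Let $W\subset H^1\times L^2$ be the set of pairs $(\psi,\chi)$ with $\|\psi\|=\|\chi\|=1$ for which $v\mapsto\operatorname{Re}\langle v\nabla\psi,\chi\rangle$ is not zero on $\mathcal X$. By the density assumption, each $b\in\mathcal N$ has a *witness* in $W$: an orthogonal pair of eigenfunctions of $b$ with a common eigenvalue.

Fix $(\psi_0,\chi_0)\in W$ and $0<\epsilon\le\frac14$, and put $R=\|\nabla\psi_0\|+1$. Suppose that $b,b'$ have witnesses $(\psi,\chi)$, $(\psi',\chi')$ within $\epsilon$ of $(\psi_0,\chi_0)$, with eigenvalues $i\mu,i\mu'$. Put $e=b'-b$. The generator of the flow of $b$ is skew-adjoint, and its domain contains $H^1$. Hence

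$$\langle e\nabla\psi',\chi\rangle=i(\mu'-\mu)\langle\psi',\chi\rangle,\qquad \langle e\nabla\psi',\psi\rangle=i(\mu'-\mu)\langle\psi',\psi\rangle .$$

We have $|\langle\psi',\chi\rangle|=|\langle\psi'-\psi,\chi\rangle|\le2\epsilon$ and $|\langle\psi',\psi\rangle|\ge\frac12$. Eliminating $\mu'-\mu$ gives $|\langle e\nabla\psi',\chi\rangle|\le4\epsilon R\|e\|_\infty$. Therefore

$$|\langle e\nabla\psi_0,\chi_0\rangle|\le6\epsilon R\|e\|_\infty .$$

Choose $v\in\mathcal X$ with $\|v\|_\infty=1$ and $\delta=\operatorname{Re}\langle v\nabla\psi_0,\chi_0\rangle>0$. Put $\Lambda(e)=\delta^{-1}\operatorname{Re}\langle e\nabla\psi_0,\chi_0\rangle$. If $\epsilon\le\delta/(12R)$, the fields with a witness in this neighborhood form a set whose closure is thin. Since $W$ is separable, countably many such neighborhoods cover it. ∎

For $k\in L^1$, define $Dk$ by $Dk(v)=-\int k\operatorname{div}_\pi v\,d\pi$. For $k\in W^{1,1}$ this is the measure $\nabla k\,\pi$.

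**Lemma 2.2.** *Let $\sigma$ be a finite vector measure that annihilates all smooth divergence free fields. Then $\sigma=Dk$ for a unique $k\in L^1$ with mean zero, and $\|k\|_1\le C|\sigma|(M)$. If $\sigma$ has a density in $L^1$ or $L^2$, then $k$ is in $W^{1,1}$ or $H^1$, respectively.*

*Proof.* Let $g(x,y)$ be the Green function of $-\operatorname{div}_\pi\nabla$. It satisfies $|\nabla_yg|\le C\operatorname{dist}(x,y)^{1-d}$. Put

$$k(x)=\int\nabla_yg(x,y)\cdot d\sigma(y). \tag{2.2}$$

A smooth field $v$ is the sum of a divergence free field and the gradient of $-\int g(x,\cdot)\operatorname{div}_\pi v(x)\,d\pi(x)$. Applying $\sigma$ gives $\sigma(v)=Dk(v)$. The last statement follows from the Poincaré inequality. ∎

**Proposition 2.3.** *Let $b$ be regular.*

*(i) If $f\in\mathcal F$, $w$ is real and invariant, and $w\nabla f\in L^2$, then $w\nabla f$ is the gradient of an element of $\mathcal F$.*

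*(ii) If $H^1_\mu\neq\{0\}$ for some $\mu\ne0$, then the flow is ergodic.*

*Proof.* (i) Gradients form a closed subspace of $L^2$, so we may assume that $w$ is bounded. Choose $\alpha$ so that $\chi=w-\alpha f$ is orthogonal to $f$. Since $\int f\,v\nabla f\,d\pi=0$, (2.1) gives $\int w\,v\nabla f\,d\pi=0$. By Lemma 2.2, $w\nabla f=\nabla F$ with $F\in H^1$. Clearly $b\nabla F=0$.

(ii) Let $\psi\in H^1_\mu$ with $\|\psi\|=1$. Let $E$ be an invariant set and $\alpha=\int_E|\psi|^2d\pi$. Apply (2.1) to $\chi=(1_E-\alpha)\psi$. We obtain $(1_E-\alpha)\bar\psi\nabla\psi=\nabla F$ with $F\in W^{1,1}$. As $E$ is invariant,

$$0=\int_Eb\nabla F\,d\pi=i\mu(1-\alpha)\alpha .$$

So, up to null sets, each invariant set contains $\{\psi\ne0\}$ or misses it. The invariant function $|\psi|$ therefore takes at most two values. It belongs to $H^1$, so it is constant. Hence $\alpha=\pi(E)\in\{0,1\}$. ∎

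## 3. Tree

In this section $b$ is regular. If $\mathcal F$ consists of constants, we take $\mathcal T$ to be a point. Assume from now on that it does not.

We use three standard facts.

- **(F1)** For a set $E$ of finite perimeter, let $\partial E$ be the essential boundary, that is, the set of points where $E$ has neither density $0$ nor density $1$. It is rectifiable, and $|D1_E|=A|_{\partial E}$ [11, Theorems 3.59 and 3.61].
- **(F2)** Let $k\in BV$, with $|Dk|$ carried by a set of $\sigma$-finite $\mathcal H^{d-1}$ measure. Let $J$ be the jump set and $k^\pm$ the approximate upper and lower limits, which are finite and distinct on $J$. Then $|D(\Theta\circ k)|=|\Theta(k^+)-\Theta(k^-)|\,A|_J$ for every Lipschitz $C^1$ function $\Theta$ [11, Proposition 3.92 and Theorem 3.96].
- **(F3)** Outside a set of arbitrarily small measure, an $H^1$ function and its gradient agree with a $C^1$ function and its gradient [12, Section 6.6].

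**Lemma 3.1.** *There is $h\in\mathcal F$ such that*

$$\{\nabla f;\ f\in\mathcal F\}=\{w\nabla h;\ w\text{ invariant},\ w\nabla h\in L^2\}.$$

*Proof.* Let $f,g\in\mathcal F$. By Proposition 2.3(i), the form $(\arctan g)\,df$ is exact. Taking its exterior derivative gives $dg\wedge df=0$ a.e. So $dg=w\,df$ on $\{df\ne0\}$. This set and the ratio $w$ are invariant, because $\phi_t^*df=df$ and $\phi_t^*dg=dg$.

Take a dense sequence $f_j$ in $\mathcal F$. Let $\Omega_j$ be the set where $j$ is the first index with $\nabla f_j\ne0$. By Proposition 2.3(i), for sufficiently small $c_j>0$ there is $h\in\mathcal F$ with $\nabla h=\sum c_j1_{\Omega_j}\nabla f_j$. Every $f\in\mathcal F$ has $\nabla f=0$ a.e. on $\{\nabla h=0\}$. The lemma follows. ∎

Fix Borel versions of $h$ and $\nabla h$, and put $\Omega=\{\nabla h\ne0\}$. Let $y\mapsto\pi_y$ be the ergodic decomposition of $\pi$. Thus $\pi_y$ is an ergodic invariant probability measure, and $\int g\,d\pi_y$ is the conditional expectation of $g$ given the invariant sets.

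The next lemma shows that each ergodic component in $\Omega$ is the entire boundary of a set.

**Lemma 3.2.** *For a.e. $y\in\Omega$ there are $q(y)>0$ and an invariant set $E_y$ of finite perimeter, with $0<\pi(E_y)<1$, such that*

$$\nabla h\ \pi_y=q(y)\,D1_{E_y}. \tag{3.1}$$

*In particular $\pi_y=q(y)|\nabla h|^{-1}A|_{\partial E_y}$, and $\pi_y$ is equivalent to $A|_{\partial E_y}$.*

*Proof.* Put $\sigma_y=\nabla h\,\pi_y$. For a.e. $y\in\Omega$ we have the following.

(a) $\nabla h\ne0$ $\pi_y$-a.e., and $\int|\nabla h|^2d\pi_y<\infty$.

(b) $\phi_t^*dh=dh$ $\pi_y$-a.e., for all rational $t$.

(c) $\sigma_y$ annihilates smooth divergence free fields. Indeed, for each such $v$, Proposition 2.3(i) says that the conditional expectation of $v\nabla h$ vanishes. We use this for a countable family of $v$ that is dense in the uniform norm.

(d) $\pi_y$ is carried by countably many $C^1$ hypersurfaces. Indeed, by (F3), almost all of $M$ is covered by sets on which $h=h_j$ and $\nabla h=\nabla h_j$, with $h_j\in C^1$. Also $h=h(y)$ $\pi_y$-a.e. So $\pi_y$ is carried by the sets $\{h_j=h(y),\ \nabla h_j\neq0\}$.

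By (c) and Lemma 2.2, $\sigma_y=Dk_y$ with $k_y\in BV$ of mean zero. By (b) and the invariance of $\pi_y$, the functions $k_y\circ\phi_t$ and $k_y$ have the same derivative for rational $t$. So they are equal a.e., and by continuity this holds for all $t$.

A $C^1$ diffeomorphism preserves points of density zero. Hence the Borel functions $k_y^\pm$ are invariant at every point. By ergodicity they are $\pi_y$-a.e. constant.

By (a), (d) and (F2), $\pi_y$ is equivalent to $A|_J$. So the two constants are finite and distinct, say $\alpha<\beta$. Take $\Theta$ in (F2) that vanishes exactly at $\alpha$ and $\beta$. Then $\Theta\circ k_y$ is constant. The constant is $0$, since $\beta$ is in the essential range of $k_y$. Thus $k_y$ takes just the values $\alpha$ and $\beta$.

Put $q(y)=\beta-\alpha$, and let $E_y$ be the set of points where $\{k_y>0\}$ has density one. ∎

The sets $E_y$ are invariant at every point and depend only on $\pi_y$. By (2.2), $q$ and $\{(x,y);\ x\in E_y\}$ are Borel.

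We now normalize $h$. By Lemma 3.1 we may multiply $\nabla h$ by the invariant function $\pm1/(1+q)$. A change of sign replaces $E_y$ by its complement, up to a null set. So we may assume

$$q\le1,\qquad s_y:=\pi(E_y)\le\tfrac12 .$$

Remove a null set from $\Omega$ so that all of the above holds at each of its points. Define the finite measure $d\ell=q\,d\pi$ on $\Omega$.

**Lemma 3.3.** *Let $y,z\in\Omega$. If $\pi_y\ne\pi_z$, then $E_y$ and $E_z$ are disjoint, or one contains the other and has strictly larger measure. In all cases,*

$$\pi_z(E_y)=1\iff E_z\subset E_y\text{ and }s_z<s_y . \tag{3.2}$$

*Proof.* If $\pi_y=\pi_z$, both sides of (3.2) are false. Otherwise these ergodic measures are mutually singular. By Lemma 3.2,

$$A(\partial E_y\cap\partial E_z)=0. \tag{3.3}$$

So $\pi_z$ does not charge $\partial E_y$. By ergodicity, $\pi_z(E_y)$ is $0$ or $1$. Let $Q=E_y$ in the first case and $Q=M\setminus E_y$ in the second. Then $Q$ has density zero at $A$-a.e. point of $\partial E_z$. Define $Q'$ in the same way with $y,z$ exchanged.

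The set $Q\cap Q'$ has finite perimeter. Its essential boundary lies in $\partial E_y\cup\partial E_z$, and it has density zero at $A$-a.e. point there. So its perimeter is zero. As $M$ is connected and $\pi(Q)<1$, it is null.

Consider the pair $(\pi_z(E_y),\pi_y(E_z))$. The values $(0,0)$, $(1,0)$, $(0,1)$ give, respectively,

$$E_y\cap E_z=\emptyset,\qquad E_z\subset E_y,\qquad E_y\subset E_z.$$

These relations hold exactly, since our sets consist of their points of density one. An inclusion with equal measures would contradict (3.3). The value $(1,1)$ would make $E_y,E_z$ complementary sets of measure $\frac12$, which also contradicts (3.3). ∎

**Proposition 3.4.** *There are a weighted tree and an invariant Borel map $p$ with $p_*\pi=m$, such that $u\mapsto u\circ p$ maps $\mathcal D$ onto $\mathcal F$ and preserves the energy. The form $(\mathcal E_{\mathcal T},\mathcal D)$ is a strongly local regular Dirichlet form, and the conclusions of Theorem 1.2 hold.*

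*Proof.* **Step 1. The tree.** For $x\in M$ and $0\le r\le\frac12$ put

$$C_x=\{y\in\Omega;\ x\in E_y\},\qquad C_{x,r}=\{y\in C_x;\ s_y>r\}.$$

We view these as points of the complete separable metric space of Borel subsets of $\Omega$ modulo null sets, with distance $\ell(C\triangle C')$.

By Lemma 3.3, the sets $E_y$ with $y\in C_x$ are totally ordered by their measure, and equal measures imply equal $\pi_y$. Each set $\{z\in\Omega;\ \pi_z=\pi_y\}$ lies in a level set of $h$, so it is null. Hence $s_y$ has no atoms under $\ell|_{C_x}$. As $r$ decreases, $C_{x,r}$ therefore traces a geodesic $\gamma_x$ from $o:=\emptyset$ to $p(x):=C_x$.

If $y\in C_x\cap C_{x'}$, $z\in C_x$ and $s_z\ge s_y$, then $x'\in E_y\subset E_z$. So $C_x\cap C_{x'}$ is an initial segment of both chains. It follows that any three points of $\bigcup_x\gamma_x$ satisfy

$$\ell(C'\cap C'')\ge\min\{\ell(C\cap C'),\ell(C\cap C'')\}.$$

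Here $\ell(C\cap C')$ is the Gromov product at $o$. So $\bigcup_x\gamma_x$ is connected and $0$-hyperbolic, that is, a real tree. Its closure $\mathcal T$ is also a real tree. The map $p$ is Borel and invariant. Put $m=p_*\pi$.

Since $\pi(E_y)>0$, almost every i.i.d. sequence $x_j$ with law $\pi$ satisfies $\ell(\Omega\setminus\bigcup_jC_{x_j})=0$. Fix one. The finite tree $\mathcal T^n=\bigcup_{j\le n}\gamma_{x_j}$ is within distance $\ell(\Omega\setminus\bigcup_{j\le n}C_{x_j})$ of every point of $\mathcal T$. Hence $\mathcal T$ is compact, and $\bigcup_n\mathcal T^n$ contains every arc $[o,z)$.

**Step 2. The length measure.** For each $z\in\Omega$, invariance gives $1_{E_z}(y)=\pi_y(E_z)$ for a.e. $y$. By Fubini's theorem and (3.2), a.e. $y\in\Omega$ satisfies

$$p(y)=\{z;\ E_z\supset E_y,\ s_z>s_y\}=C_{x,s_y}\qquad\text{for all }x\in E_y .$$

Since $s_y$ has no atoms on $C_x$, the map $p$ sends $\ell|_{C_x}$ to arc length on $\gamma_x$. In particular it sends $\ell$ on the final segment $C_{x_n}\setminus\bigcup_{j<n}C_{x_j}$ to arc length on $\mathcal T^n\setminus\mathcal T^{n-1}$. Summing over $n$,

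$$p_*\ell=\lambda .$$

So $\lambda$ is finite, $\lambda\le m$, and $m$ has full support.

For each $x$, the set $\{y\in\Omega;\ p(y)\in\gamma_x\}$ contains almost all of $C_x$, and its measure is $\lambda(\gamma_x)=\ell(C_x)$. So the two sets agree a.e. By Fubini's theorem again,

$$E_y=p^{-1}(\mathcal T_{p(y)})\quad\text{up to a null set, for a.e. }y\in\Omega. \tag{3.4}$$

By (3.3), $E_y$ determines $\pi_y$. Thus $p(y)$ determines $\pi_y$ on a Borel set of full measure in $\Omega$. A Borel function constant on the fibers of a Borel map between standard Borel spaces is a Borel function of that map. Hence every invariant function equals some $g\circ p$ a.e. on $\Omega$.

In particular we can define $a$ by

$$a(p(y))=\frac1{q(y)}\int|\nabla h|^2d\pi_y=\int_{\partial E_y}|\nabla h|\,dA .$$

For every Borel function $g$,

$$\int(g\circ p)^2|\nabla h|^2d\pi=\int g^2a\,d\lambda . \tag{3.5}$$

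**Step 3. The first integrals.** By Lemma 3.1 and (3.5), the gradients of first integrals are exactly the fields $\nabla f=(g\circ p)\nabla h$ with $g\in L^2(a\lambda)$. By (3.1),

$$Df=\int_\Omega g(p(y))\,D1_{E_y}\,d\ell(y).$$

Lemma 2.2 gives $q(y)s_y\le\|k_y\|_1\le C\int|\nabla h|\,d\pi_y$. Hence $\int|g(p(y))|s_y\,d\ell\le C\|\nabla f\|_1$. We may therefore take $D$ outside the integral. For a.e. $x$ we obtain

$$f(x)=\text{const}+\int_{C_x}g\circ p\,d\ell=\text{const}+\int_{[o,p(x)]}g\,d\lambda ,$$

with absolute convergence. Together with (3.5), this identifies $(\mathcal E,\mathcal F)$ with $(\mathcal E_{\mathcal T},\mathcal D)$.

Taking $g=1$ shows that $h=\operatorname{dist}(o,p)$ up to a constant. The statements of Theorem 1.2 now follow from (3.4) and Lemma 3.2.

The form is closed, Markovian and strongly local because $(\mathcal E,\mathcal F)$ is. Its domain contains the Lipschitz functions, since $a\in L^1(\lambda)$. They are dense in $C(\mathcal T)$. They are dense in $\mathcal D$ by truncation of $u'$ and the Poincaré inequality on $M$. So the form is regular. ∎

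For diffusions on real trees in general, see [13].

## 4. Semigroup

The next two results hold for every $C^1$ divergence free $b$.

Let $\mathcal H_\mu$ be the $L^2$ closure of $H^1_\mu$, and let $\mathcal H$ be the orthogonal sum of these spaces. On $\mathcal H_\mu$, let $S_t$ be the self-adjoint semigroup of the form $(\mathcal E,H^1_\mu)$. On $\mathcal H^\perp$ put $S_t=0$. An orthonormal family with bounded energy is finite, by Rellich's theorem. So $S_t$ is compact for $t>0$. Denote $V_tf=f\circ\phi_t$.

**Proposition 4.1.** *For every $t>0$, $\|T^{(c)}_t-V_{ct}S_t\|\to0$ as $c\to\infty$.*

*Proof.* **Step 1.** We show that, for $\psi\in\mathcal H_\mu$,

$$u_c(t):=e^{-ic\mu t}T_t^{(c)}\psi\to S_t\psi\quad\text{as }|c|\to\infty,\text{ locally uniformly in }t\ge0. \tag{4.1}$$

It suffices to take a unit eigenvector $\psi$ of the form on $H^1_\mu$, with eigenvalue $\rho$. We have

$$\|u_c(t)\|^2+2\int_0^t\mathcal E(u_c)\,ds=1,\qquad \frac d{dt}\langle u_c,\psi\rangle=-\mathcal E(u_c,\psi).$$

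Let $u$ be a weak limit point in $L^2_{loc}([0,\infty);H^1)$. Dividing the equation for $u_c$ by $c$ shows that $u(t)\in H^1_\mu$ for a.e. $t$. Hence $\mathcal E(u,\psi)=\rho\langle u,\psi\rangle$, and $\langle u_c(t),\psi\rangle\to e^{-\rho t}$ locally uniformly.

Also $\mathcal E(u(t))\ge\rho e^{-2\rho t}$. The energy identity then gives $\limsup\|u_c(t)\|^2\le e^{-2\rho t}$. So the norms converge to $e^{-\rho t}$, and they do so locally uniformly because they are monotone. This proves (4.1).

**Step 2.** Let $\|f_c\|\le1$ and $\langle f_c,\psi\rangle\to0$ for all $\psi\in\mathcal H$. We show that $T_t^{(c)}f_c\to0$.

Now put $u_c(s)=T^{(c)}_sf_c$, so that $\int_0^\infty\|\nabla u_c\|^2ds\le1$. By the one-sided maximal inequality there is $s_c\in(0,t)$ with

$$\frac1\delta\int_{s_c}^{s_c+\delta}\|\nabla u_c\|^2ds\le\frac2t\qquad\text{for all }\delta>0 .$$

So $u_c(s_c)$ is bounded in $H^1$. Let $g$ be a limit point in $L^2$. Since $T^{(c)}_{\tau/c}\to V_\tau$ strongly, lower semicontinuity gives

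$$\frac1R\int_0^R\|\nabla V_\tau g\|^2d\tau\le\frac2t\qquad\text{for all }R>0. \tag{4.2}$$

By the mean ergodic theorem and (4.2), the projection of $g$ on each eigenspace of the flow lies in $H^1$.

Let $g'$ be the continuous spectral part of $g$. Let $\Pi$ be the spectral projection of $-\operatorname{div}_\pi\nabla$ on $[0,N^2]$. Then

$$\|g'\|^2=\langle V_\tau g,V_\tau g'\rangle\le\|\Pi V_\tau g'\|+N^{-1}\|\nabla V_\tau g\| .$$

The time average of the first term tends to zero by Wiener's theorem. Using (4.2) and letting $N\to\infty$, we get $g'=0$. Thus $g\in\mathcal H$.

For $\psi\in\mathcal H_\mu$ we have $\langle u_c(s_c),\psi\rangle=\langle f_c,T^{(-c)}_{s_c}\psi\rangle$. This tends to zero, because by (4.1) $T^{(-c)}_{s_c}\psi$ approaches a compact subset of $\mathcal H$. So $g=0$, and $\|u_c(t)\|\le\|u_c(s_c)\|\to0$.

**Step 3.** Let $\|f_c\|\le1$. Along a subsequence, $f_c$ has a weak limit. Let $f$ be the projection of this limit on $\mathcal H$. Then $(T^{(c)}_t-V_{ct}S_t)f\to0$ by Step 1, and $T^{(c)}_t(f_c-f)\to0$ by Step 2. Finally $S_t(f_c-f)\to0$ by compactness. ∎

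This also gives (1.2) in the present setting. On functions of mean zero, $T_1^{(c)}$ has spectral radius $e^{-\rho(c)}$. The operator $V_cS_1$ is normal, and the moduli of its eigenvalues do not depend on $c$. Stability of Riesz projections shows that $e^{-\rho(c)}\to e^{-\rho_\infty}$.

**Lemma 4.2.** *For $\psi\in H^1_\mu$, the processes $Z^{(c)}_t=e^{-ic\mu t}\psi(X^{(c)}(t))$ have continuous modifications whose laws are tight.*

*Proof.* By absolute continuity it suffices to start from $\pi$. The time reversal of $X^{(c)}$ on $[0,T]$ then has generator $L^{(-c)}$.

Following Lyons and Zheng [14], apply Itô's formula in both time directions to a smooth $g(t,x)$ and subtract. This gives

$$g(t,X_t)-g(0,X_0)=\tfrac12N_t-\tfrac12(\hat N_T-\hat N_{T-t})+\int_0^t(\partial_s+cb\nabla)g(s,X_s)\,ds,$$

where $N,\hat N$ are continuous martingales in the forward and backward filtrations. Take $g=e^{-ic\mu t}\psi_n$ with $\psi_n\to\psi$ in $H^1$. For fixed $c$, the last term vanishes in the limit.

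For every $R$, the brackets of the limiting martingales increase over an interval of length $\delta$ by at most

$$R\delta+\int_0^T\big(|\nabla\psi|^21_{\{|\nabla\psi|^2>R\}}\big)(X_s)\,ds .$$

The expectation of the integral does not depend on $c$ and tends to zero as $R\to\infty$. So the brackets are tight as continuous processes, and hence so are the martingales. ∎

We also need Schwartzman's argument [15], for $H^1$ functions. Let $\psi\in H^1_\mu$ with $|\psi|=1$. The real $L^2$ form $\xi=-i\bar\psi\,d\psi$ is closed, since $d\bar\psi\wedge d\psi=0$. Write

$$\xi=\eta+dg,\qquad \eta\text{ harmonic},\quad g\in H^1 .$$

The function $\tilde\psi=\psi e^{-ig}$ satisfies $d\tilde\psi=i\tilde\psi\eta$. So it is smooth, and $\eta$ belongs to the lattice $\mathcal L$ of harmonic forms with periods in $2\pi\mathbf Z$. Integrating $\xi(b)=\mu$ gives

$$\mu=\int\eta(b)\,d\pi . \tag{4.3}$$

**Proof of Theorems 1.1 and 1.2.** By Proposition 2.1, it suffices to consider a regular $b$.

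Suppose first that $H^1_\mu=\{0\}$ for all $\mu\ne0$. Proposition 3.4 gives the tree and Theorem 1.2. We have $\mathcal H=\{u\circ p;\ u\in L^2(m)\}$ and $V_{ct}S_t=T_t^*$. By (4.1) and the Markov property, the finite dimensional distributions of $p(X^{(c)})$ converge to those of $Y$.

Take a dense sequence $z_j$ in $\mathcal T$. The functions $\operatorname{dist}(z_j,\cdot)$ belong to $\mathcal D$ and embed $\mathcal T$ as a compact subset of $\mathbf R^{\mathbf N}$. Lemma 4.2, applied to each of them, gives continuous modifications and tightness. This is case (A).

Otherwise the flow is ergodic, by Proposition 2.3(ii). Its eigenvalues are simple and its eigenfunctions have constant modulus. The unimodular $H^1$ eigenfunctions, modulo constants, form a group. The map $\psi\mapsto\eta$ is a homomorphism from this group into $\mathcal L$, and it is injective by (4.3). So the group is free of rank $1\le k\le\beta_1$.

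Write its generators as $e^{2\pi i\theta_j}$. Their harmonic parts are linearly independent, so $G$ is positive definite. We have

$$S_te^{2\pi in\cdot\theta}=e^{-2\pi^2t\,n\cdot Gn}e^{2\pi in\cdot\theta}.$$

Now (4.1) and the Markov property, applied to characters, identify the limiting finite dimensional distributions. Lemma 4.2 gives tightness. This is case (B). ∎

**Proof of Theorem 1.3.** The norm convergence is Proposition 4.1. The formula in case (B) follows from (1.2). In case (A), $\rho_\infty$ is the spectral gap of $\mathcal E_{\mathcal T}$. It remains to prove (1.4), which is a continuous form of the tree condition for Hardy's inequality in [16].

Let $g\ge0$ be bounded and $u(z)=\int_{[o,z]}g\,d\lambda$. For any $\sigma$-finite measure $n$ on $\mathcal T$,

$$\int u^2dn=2\int u(z)g(z)\,n(\mathcal T_z)\,d\lambda(z).$$

Using this for $m$ and for $d\nu=s^2a^{-1}d\lambda$, we get $\int u^2d\nu\le\kappa\int u^2dm$. By the Cauchy–Schwarz inequality,

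$$\int u^2dm=2\int ugs\,d\lambda\le2\Big(\int g^2a\,d\lambda\Big)^{1/2}\Big(\kappa\int u^2dm\Big)^{1/2}.$$

So $\int u^2dm\le8\kappa\,\mathcal E_{\mathcal T}(u)$. For general $u\in\mathcal D$, apply this to truncations of $|u'|$. We obtain $\operatorname{Var}_m(u)\le8\kappa\,\mathcal E_{\mathcal T}(u)$, which is the lower bound.

For the upper bound, fix $z$ with $0<s(z)\le\frac12$. Take $g=s/a$ on $\mathcal T_z\cap\{s/a\le R\}$ and $g=0$ elsewhere. Then $I:=\int g^2a\,d\lambda=\int u\,dm$. Since $u$ vanishes outside $\mathcal T_z$,

$$\operatorname{Var}_m(u)\ge I^2\Big(\frac1{s(z)}-1\Big)\ge\frac{I^2}{2s(z)} .$$

Hence $\rho_\infty\le s(z)/I$. Let $R\to\infty$ and optimize over $z$. ∎

**Proof of Theorem 1.4.** If $\beta_1=0$, case (B) is impossible. Let $\beta_1\ge2$.

For $\eta\in\mathcal L\setminus\{0\}$ and $R\in\mathbf N$, let $K$ be the set of fields having a unimodular eigenfunction with harmonic part $\eta$ and energy at most $R$. By Rellich's theorem, $K$ is closed. These countably many sets cover case (B). So it suffices to show that $K$ has empty interior.

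Suppose not. The flux map sends $b$ to the functional $\eta'\mapsto\int\eta'(b)\,d\pi$ on harmonic forms. It is onto by Lemma 2.2. So there is an interior point $b$ of $K$ whose flux is rational on $\mathcal L$ and has $\mu=\int\eta(b)\,d\pi\ne0$. Its eigenfunction gives $(\eta+dg)(b)=\mu$.

Let $\varphi$ be smooth with mean zero. By Moser's theorem [17], there are diffeomorphisms $\Psi_\epsilon$ carrying $(1+\epsilon\varphi)\pi$ to $\pi$ and tending smoothly to the identity as $\epsilon\to0$. The field $(\Psi_\epsilon)_*(b/(1+\epsilon\varphi))$ is divergence free, and it belongs to $K$ for small $\epsilon$. Pulling back its eigenfunction, we find $g'\in H^1$ with

$$(\eta+dg')(b)=\mu'(1+\epsilon\varphi).$$

Integration gives $\mu'=\mu$. Therefore $b\nabla(g'-g)=\mu\epsilon\varphi$.

So every smooth function of mean zero is $b\nabla$ of an $H^1$ function. Invariant functions are orthogonal to all of these, so the flow is ergodic.

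On the other hand, the flux is rational and $\beta_1\ge2$. So there is $\eta'\in\mathcal L\setminus\{0\}$ with $\int\eta'(b)\,d\pi=0$. Write $\eta'(b)=b\nabla g''$. Then $\exp\big(i(\int\eta'-g'')\big)$ is invariant, and it is nonconstant because its harmonic part is $\eta'$. This contradicts ergodicity. ∎

## 5. Examples

In this section $U=0$.

**Example 1. Branching trees in dimension three.** Let $b$ be smooth on $\mathbf T^3$, with $N$ elliptic periodic orbits. Assume that each has no resonance up to order four and has a nonzero first Birkhoff invariant. This is a nonempty open condition.

We use the KAM theorem in its Whitney smooth form [18]. In a cross section of each orbit there are an arbitrarily small annulus around the orbit, with smooth coordinates $(I,\vartheta)$, and a compact set $K$ of positive measure, such that the circles $\{I=t\}$, $t\in K$, are invariant under the return map.

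The function $|K\cap[I,\infty)|$, extended by constants, is Lipschitz and invariant. It gives a nonconstant first integral supported in a thin tube. So every regular $b$ in this open set is in case (A), and $\rho_\infty<\infty$.

Almost every $y$ at which this integral has nonzero gradient lies on a KAM torus. This torus carries $\pi_y$, so $E_y$ is the solid torus that it bounds. Different tubes give disjoint subtrees. Hence $\mathcal T$ has at least $N$ leaves. No information about the flow outside the tubes is needed.

**Example 2. Tori.** Every ergodic field is regular, because its eigenvalues are simple. Let $b$ be smoothly conjugate to a constant field on $\mathbf T^d$ with rationally independent components. Then $b$ is in case (B) with $k=d$, and $\theta$ is the conjugacy.

**Example 3. The exceptional set is needed.** On $\mathbf T^2$, let $b$ be uniformly close to $(1,0)$, with mean $(\alpha,0)$. Its stream function $H$ is defined modulo $\alpha$ and has no critical points. The flow is not ergodic, so (B) fails.

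The functions $f=\cos(2\pi H/\alpha)$ and $w=\sin(2\pi H/\alpha)$ are first integrals, and $w\,df$ is not exact. On a tree it would be exact, so (A) fails as well. Thus any exceptional set in Theorem 1.1 must contain an open piece of a hyperplane.

The shear flows in Example 1 of [1] are also not regular when $d\ge3$. They have first integrals with independent gradients, contrary to Lemma 3.1.

## 6. Concluding Remark

The results above leave several questions open.

- We prove only that $p$ is measurable and that $\Sigma_z$ is rectifiable. For a typical smooth $b$, is $p$ continuous, and is almost every $\Sigma_z$ a torus?
- Fields of mean zero on $\mathbf T^d$ do not satisfy the density assumption on $\mathcal X$, and for them cycles occur already when $d=2$. Is the typical limit in this class a one-dimensional space with at most $d$ independent cycles?
- Does Theorem 1.4 hold when $\beta_1=1$?
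- Does the classification hold on $\mathbf R^d$ with a confining potential?
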